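# Heteroscedastic Gaussian Processes and Random Features: An Elementary Proof of the Posterior Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random features make heteroscedastic Gaussian process regression scalable, but they perturb its posterior distribution. Caldarelli, Chatalic, Colomé, Rosasco and Torras bounded the resulting errors on the posterior mean and variance, using operator perturbation arguments and a Bernstein inequality for random operators. We give a short, self-contained proof of both guarantees. At a fixed testing point, the exact and approximate posteriors solve the population and empirical versions of one ridge regression problem. Its normal equations and a scalar exponential inequality suffice to compare them, so no concentration of the kernel matrix is needed. The resulting bounds imply the original ones with their stated constants and confidence level, and hold for every number of features.

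**Keywords:** Gaussian process regression, random features, self-normalized concentration.

## 1 Introduction

A *heteroscedastic Gaussian process* (HGP) models a function observed under input-dependent noise. In learning from demonstration, its posterior mean describes a robot trajectory, and its posterior variance describes the variability of the motion. Computing them exactly takes cubic time in the number $n$ of observations. With $m$ *random features* (RFs) [2] in place of the kernel, the cost becomes linear in $n$.

Caldarelli et al. [1, Theorems 4.4 and 4.5] showed that this substitution changes the posterior mean and variance by $\mathcal O(m^{-1/2})$, with explicit constants. Theirs is the only proof of these bounds known to us. It treats the errors on the kernel matrix and on the kernel vector at the testing point separately, which produces two terms for the mean and four for the variance. These terms are controlled through four lemmas, which rely on polar decompositions, comparisons of operator square roots, Hoeffding's inequality, and an operator Bernstein inequality imported from Rudi and Rosasco [3].

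**Contributions** We prove both theorems without matrix concentration, operator square roots, or any imported concentration theorem. The idea is to keep the two kernel errors together: they combine into a single empirical average, weighted by a regression residual. The proof has three ingredients:

1. a bound on the residual and on the regression weights (Proposition B.1);
2. a deterministic comparison of the exact and approximate weights (Lemma B.2);
3. a tail bound derived from a one-variable inequality (Lemma C.1).

The argument also removes the lower bound on $m$, the factor $n$ inside the logarithms, and all the terms due to the operator Bernstein inequality.

## 2 Related Work

**Kernel perturbation bounds** Sutherland and Schneider [4, Proposition 9], extending Cortes et al. [5], bound the change in a ridge prediction in terms of the error on the kernel. Radji and Maillard [6, Proposition 6] give an analogous bound for the posterior variance. These bounds scale as $\gamma^{-2}$ in the normalized noise level $\gamma$, whereas the leading terms in [1] scale as $\gamma^{-1}$. Wang [7] controls the prediction gap in mean square at a random testing point, for sufficiently large regularization.

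**Ridge regression** Viewing Gaussian process prediction as least squares in the spectral domain is classical, see Stein [8]. A related symmetry between features and evaluation points is developed by Bach [9].

The closest precedent for our treatment of the mean is Smale and Zhou [10, Theorem 1]. From them we take the idea of comparing empirical and population ridge solutions through the population residual, whose second moment stays bounded as the regularization vanishes. They conclude with a Bennett inequality in Hilbert space. Their estimate has the powers of $m$ and $\gamma$ needed here, but its constant and its dependence on the confidence level are too large to give the theorems of [1]. Lemma B.2 is the step that lets us use a self-normalized inequality instead, with no loss in the constant.

Matrix concentration is also avoided by Mourtada and Rosasco [11], for the expected risk of ridge regression, and by Lanthaler and Nelsen [12], for the generalization error of RFs.

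**Self-normalized inequalities** The scalar inequality behind Lemma C.1, and its use to combine empirical and population second moments, are due to Delyon [13, Proposition 12]. We reproduce its verification as in Bercu and Touati [14, Lemma A.1]. Controlling a norm through its hyperbolic cosine is a standard device, see Pinelis [15]. We claim no novelty for these tools.

## 3 Background: Exact and Approximate Posteriors

**HGP regression** Consider a trajectory with $d$ degrees of freedom (DOFs), each modeled by its own zero-mean HGP. For one DOF, let $k$ be the kernel, and let $\mathbf y\in\mathbb R^n$ collect the observations at $t_1,\dots,t_n$, with noise covariance $\Sigma_{\rm noise}$. Write $K=[k(t_i,t_j)]_{i,j}$ and $\mathbf k_{t^*}=[k(t_i,t^*)]_i$. At a testing point $t^*$ with noise variance $\sigma^2_{{\rm noise},t^*}$,

$$\mu_{\rm post}(t^*)=\mathbf k_{t^*}^T(K+\Sigma_{\rm noise})^{-1}\mathbf y,\tag{1}$$

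$$\sigma^2_{\rm post}(t^*)=k(t^*,t^*)+\sigma^2_{{\rm noise},t^*}-\mathbf k_{t^*}^T(K+\Sigma_{\rm noise})^{-1}\mathbf k_{t^*}.\tag{2}$$

**Random features** Let $\omega_1,\dots,\omega_m$ be independent samples from a probability measure $\pi$ on a space $\Omega$. The exact kernel and its approximation are

$$k(t,t')=\int_\Omega\psi(\omega,t)\psi(\omega,t')\,d\pi(\omega),\qquad \tilde k(t,t')=\frac1m\sum_{j=1}^m\psi(\omega_j,t)\psi(\omega_j,t').\tag{3}$$

Using $\tilde k$ instead of $k$ in Equations (1) and (2) defines $\tilde\mu_{\rm post}$ and $\tilde\sigma^2_{\rm post}$. Bold symbols such as $\boldsymbol\mu_{\rm post}(t^*)\in\mathbb R^d$ stack the values of all DOFs.

## 4 Bounds on the Approximation Errors

We work in the oracle setup of [1]. The data, kernels and noise variances are fixed, as is a finite nonempty set $\mathcal T$ of testing points. Probabilities refer to the draw of the features. The proofs are in Appendices B.2 and B.3.

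### 4.1 Assumptions

The following conditions are imposed on every DOF.

**Assumption 4.1.** The kernel has the representation in Equation (3), with $\psi$ real-valued and measurable in $\omega$.

**Assumption 4.2.** For some $\alpha>0$ and every $t$, we have $|\psi(\omega,t)|\le\alpha$ for $\pi$-almost every $\omega$.

**Assumption 4.3.** The matrix $\Sigma_{\rm noise}$ is symmetric, and $\Sigma_{\rm noise}\succeq\gamma nI$ for some $\gamma>0$.

These conditions follow from the assumptions of [1]. That work also takes $\Sigma_{\rm noise}$ diagonal and $\gamma\le1$, and introduces a constant $\kappa$ with $k\le\kappa$. We do not use these further conditions.

### 4.2 Concentration of the Approximate Posterior

For $\delta\in(0,1]$, define

$$\eta:=\sqrt{\frac{2\log(2|\mathcal T|/\delta)}{m}},\qquad\text{so that}\qquad 2e^{-m\eta^2/2}=\frac{\delta}{|\mathcal T|}.\tag{4}$$

**Theorem 4.4.** *Suppose that Assumptions 4.1 to 4.3 hold, and let $m\ge1$ and $\delta\in(0,1]$. Set $\nu=\max_{1\le i\le d}\|\mathbf y_i\|_2/\sqrt n$, where $\mathbf y_i$ contains the observations of the $i$-th DOF. With probability at least $1-d\delta$, for all $t^*\in\mathcal T$,*

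$$\|\boldsymbol\mu_{\rm post}(t^*)-\tilde{\boldsymbol\mu}_{\rm post}(t^*)\|_2\le\frac{\nu\alpha^2}{\gamma}\sqrt d\,\eta.$$

**Theorem 4.5.** *In the same setting, with probability at least $1-d\delta$, for all $t^*\in\mathcal T$,*

$$\|\boldsymbol\sigma^2_{\rm post}(t^*)-\tilde{\boldsymbol\sigma}^2_{\rm post}(t^*)\|_2\le\left(\alpha^2+\frac{\alpha^4}{\gamma}\right)\sqrt d\,\eta.$$

These statements contain the identically numbered theorems of [1]. To see this, write

$$\eta_n=\sqrt{\frac{2\log(2|\mathcal T|n/\delta)}{m}},\qquad \Lambda=\log\frac{8\kappa^2}{\gamma\delta},\qquad B=\frac{2\Lambda(1+\alpha^2/\gamma)}{3m}+\alpha\sqrt{\frac{2\Lambda}{\gamma m}}.$$

For $m\ge8(\frac13+\frac{\alpha^2}{\gamma})\log\frac{8\alpha^2}{\gamma\delta}$, and at the same confidence level, [1] bounds the errors on the mean and on the variance respectively by

$$\frac{\nu\alpha^2}{\gamma}\sqrt d\,\eta_n+\frac{\sqrt{2d}\,\kappa\nu}{\sqrt\gamma}B,\tag{5}$$

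$$\alpha^2\sqrt d\,\eta+\left(\frac{\kappa\alpha^2}{\sqrt\gamma}+\frac{\alpha^4}{\gamma}\right)\sqrt d\,\eta_n+\frac{\alpha^3\sqrt{2d}}{\sqrt\gamma}B.\tag{6}$$

These expressions are defined only when $\Lambda\ge0$, in which case $B\ge0$. Since $\eta\le\eta_n$, our bounds are at most (5) and (6), term by term.

## 5 Limitations

As in [1], the guarantees concern a finite testing set and bounded, independently sampled features. They do not cover hyperparameters or noise variances fitted with the same features. The bounds do not exploit the spectral decay of $K$, and we do not claim that their dependence on $\gamma$ is optimal.

## 6 Conclusion

The guarantees of [1] follow from the normal equations of one ridge regression problem and one scalar exponential inequality. Working with the regression residual removes the need to control the kernel matrix. It also yields smaller bounds, valid for any number of features and for correlated training noise.

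---

**Table 1:** Notation used in the appendices.

| Symbol | Meaning |
|---|---|
| $Pg=\int g\,d\pi$ | Population average of a function $g$ of $\omega$ |
| $P_mg=\frac1m\sum_jg(\omega_j)$ | Average over the sampled features |
| $q(\omega)=\psi(\omega,t^*)$ | Feature at the testing point |
| $\mathbf v(\omega)=n^{-1/2}[\psi(\omega,t_i)]_{i=1}^n$ | Normalized features at the training points |
| $R=\Sigma_{\rm noise}/n$ | Normalized noise covariance |
| $\lVert\mathbf u\rVert_R^2=\mathbf u^TR\mathbf u$ | Weighted squared norm, at least $\gamma\lVert\mathbf u\rVert_2^2$ |

## A The Posterior as a Ridge Regression

**Normalization** Divide $\psi$ by $\alpha$, and divide $\Sigma_{\rm noise}$ and $\sigma^2_{{\rm noise},t^*}$ by $\alpha^2$. This preserves both posterior means, divides both posterior variances by $\alpha^2$, and replaces $\gamma$ with $\gamma/\alpha^2$. It therefore suffices to prove the theorems for $\alpha=1$ and arbitrary $\gamma>0$. We assume $\alpha=1$ from now on.

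**Normal equations** Fix one DOF and one testing point $t^*$. With the notation of Table 1, and after discarding a null set, $|q|\le1$ and $\|\mathbf v\|_2\le1$. Regressing $q$ on $\mathbf v$ with penalty $\|\cdot\|_R^2$, under $P$ and under $P_m$, gives the weights

$$\mathbf w=(P[\mathbf v\mathbf v^T]+R)^{-1}P[\mathbf vq],\qquad \tilde{\mathbf w}=(P_m[\mathbf v\mathbf v^T]+R)^{-1}P_m[\mathbf vq].$$

In terms of the residuals $r=q-\mathbf v^T\mathbf w$ and $\tilde r=q-\mathbf v^T\tilde{\mathbf w}$, these definitions read

$$P[\mathbf vr]=R\mathbf w,\qquad P_m[\mathbf v\tilde r]=R\tilde{\mathbf w}.\tag{7}$$

The averages $P$ and $P_m$ act on the variable $\omega$ only, with $\tilde{\mathbf w}$ held fixed. Since $P[\mathbf v\mathbf v^T]=K/n$ and $P[\mathbf vq]=\mathbf k_{t^*}/\sqrt n$, and likewise for $P_m$ and $\tilde k$, Equations (1) and (2) give

$$\tilde\mu_{\rm post}(t^*)-\mu_{\rm post}(t^*)=(\tilde{\mathbf w}-\mathbf w)^T\mathbf y/\sqrt n,\tag{8}$$

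$$\tilde\sigma^2_{\rm post}(t^*)-\sigma^2_{\rm post}(t^*)=P_m[q\tilde r]-P[qr].\tag{9}$$

Both proofs use the vector

$$\boldsymbol\xi:=(P_m-P)[\mathbf vr].$$

The function $r$ does not depend on the sampled features, so $\boldsymbol\xi$ is an average of independent centered vectors.

## B Proofs of the Main Results

### B.1 A Useful Proposition

We start with a standard energy estimate.

**Proposition B.1.** *We have $\|\mathbf w\|_R\le\frac12$ and $\|\tilde{\mathbf w}\|_R\le\frac12$. Moreover,*

$$Pr^2+2\|\mathbf w\|_R^2\le1,\qquad P_m\tilde r^2+2\|\tilde{\mathbf w}\|_R^2\le1.$$

*Proof.* Let $h=\mathbf v^T\mathbf w$. By Equation (7), $P[hr]=\|\mathbf w\|_R^2$. Both $4hr$ and $r^2+2hr$ are at most $(h+r)^2=q^2\le1$. Applying $P$ proves the claims on $\mathbf w$. The same argument with $P_m$ applies to $\tilde{\mathbf w}$. □

### B.2 Proof of Theorem 4.4 (Error on the Posterior Mean)

Lemma C.1 will bound $\|\boldsymbol\xi\|_2$ by $\eta$ times a random factor. The next lemma shows that the same factor is gained when passing from $\boldsymbol\xi$ to the weights, so that it cancels.

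**Lemma B.2.** *Let $V=\frac23Pr^2+\frac13P_mr^2$. For every draw of the features,*

$$\gamma\|\tilde{\mathbf w}-\mathbf w\|_2\cdot\frac{1+V}{2}\le\|\boldsymbol\xi\|_2.$$

*Proof.* Let $\boldsymbol\Delta=\tilde{\mathbf w}-\mathbf w$, which we may assume nonzero. Set

$$f=\mathbf v^T\boldsymbol\Delta=r-\tilde r,\qquad F=P_mf^2,\qquad D=\|\boldsymbol\Delta\|_R^2.$$

By Equation (7), $\boldsymbol\xi=P_m[\mathbf vf]+R\boldsymbol\Delta$, and hence $\boldsymbol\Delta^T\boldsymbol\xi=F+D$. Cauchy–Schwarz and $D\ge\gamma\|\boldsymbol\Delta\|_2^2$ give

$$1+\frac FD\le\frac{\|\boldsymbol\xi\|_2}{\gamma\|\boldsymbol\Delta\|_2}.\tag{10}$$

It remains to show that $V\le1+2F/D$. By Proposition B.1 and the triangle inequality, $D\le1$ and

$$D\le2\|\mathbf w\|_R^2+2\|\tilde{\mathbf w}\|_R^2\le2-Pr^2-P_m\tilde r^2.$$

Since $r=\tilde r+f$ and $P_m\tilde r^2\le1$, Cauchy–Schwarz gives $P_mr^2\le P_m\tilde r^2+2\sqrt F+F$. Combining the last two estimates,

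$$Pr^2+P_mr^2\le2-D+2\sqrt F+F\le2+\frac{2F}{D},$$

where we used $2\sqrt F\le D+F/D$ and $F\le F/D$. Adding $Pr^2\le1$ yields $3V\le3+2F/D$, which suffices. □

**Proof of Theorem 4.4** Apply Lemma C.1 with $X_i=\psi(\cdot,t_i)\,r$ and $\theta_i=1/n$ for $1\le i\le n$, and with $G=|r|$. Then $Z=\|\boldsymbol\xi\|_2$. By Equation (4), with probability at least $1-\delta/|\mathcal T|$,

$$\|\boldsymbol\xi\|_2\le\eta\cdot\frac{1+V}{2}.$$

On this event, Lemma B.2 gives $\|\tilde{\mathbf w}-\mathbf w\|_2\le\eta/\gamma$. By Equation (8),

$$|\tilde\mu_{\rm post}(t^*)-\mu_{\rm post}(t^*)|\le\nu\eta/\gamma.$$

By a union bound, this holds for all $d|\mathcal T|$ pairs of a DOF and a testing point with probability at least $1-d\delta$. Taking the Euclidean norm over the DOFs contributes the factor $\sqrt d$. □

### B.3 Proof of Theorem 4.5 (Error on the Posterior Variance)

Since $q=r+\mathbf v^T\mathbf w=\tilde r+\mathbf v^T\tilde{\mathbf w}$, Equation (7) gives

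$$P_m[q\tilde r]=P_m[r\tilde r]+\mathbf w^TR\tilde{\mathbf w},\qquad P[qr]=P[r\tilde r]+\tilde{\mathbf w}^TR\mathbf w.$$

The terms containing $R$ cancel in Equation (9). With $\xi_0:=(P_m-P)[qr]$, we obtain

$$\tilde\sigma^2_{\rm post}(t^*)-\sigma^2_{\rm post}(t^*)=(P_m-P)[r\tilde r]=\xi_0-\tilde{\mathbf w}^T\boldsymbol\xi.\tag{11}$$

By Proposition B.1, both $\|\mathbf w\|_2$ and $\|\tilde{\mathbf w}\|_2$ are at most $\rho:=1/(2\sqrt\gamma)$. In particular $|\mathbf v^T\mathbf w|\le\rho$. As $q^2\in[0,1]$, it follows that

$$\left|qr-\tfrac12\right|\le a:=\tfrac12+\rho,\qquad \rho\,|\psi(\cdot,t_i)\,r|\le b:=\rho(1+\rho).$$

We can therefore apply Lemma C.1 with $G=1$, so that $V=1$, to the functions and weights

$$X_0=\frac{qr-\frac12}{a},\quad\theta_0=\frac a{a+b},\qquad X_i=\frac{\rho\,\psi(\cdot,t_i)\,r}{b},\quad\theta_i=\frac{b}{n(a+b)}\quad(1\le i\le n).$$

With probability at least $1-\delta/|\mathcal T|$,

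$$Z^2=\frac1{a+b}\left(\frac{\xi_0^2}{a}+\frac{\rho^2\|\boldsymbol\xi\|_2^2}{b}\right)\le\eta^2.$$

On this event, Equation (11) and Cauchy–Schwarz give

$$|\tilde\sigma^2_{\rm post}(t^*)-\sigma^2_{\rm post}(t^*)|\le|\xi_0|+\rho\|\boldsymbol\xi\|_2\le(a+b)Z\le(a+b)\eta.$$

Finally, $2\rho\le\frac12+2\rho^2$ implies

$$a+b=\tfrac12+2\rho+\rho^2\le1+3\rho^2\le1+1/\gamma.$$

We conclude with the union bound and the Euclidean norm over the DOFs, as in Appendix B.2. □

## C Concentration Result

The following lemma is the only concentration bound used above. Its proof does not depend on the preceding appendices.

**Lemma C.1.** *Let $(X_i)$ be finitely many fixed measurable functions on $\Omega$, with $|X_i|\le G$ for a fixed bounded measurable function $G$. Let $\theta_i\ge0$ be fixed weights summing to one, and define*

$$Z_i=(P_m-P)X_i,\qquad Z=\Big(\sum_i\theta_iZ_i^2\Big)^{1/2},\qquad V=\tfrac23PG^2+\tfrac13P_mG^2.$$

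*Then, for every $\eta>0$,*

$$\Pr\left\{Z>\eta\cdot\frac{1+V}2\right\}\le2e^{-m\eta^2/2}.$$

*Proof.* We use Delyon's inequality [13],

$$e^{x-x^2/6}\le1+x+x^2/3,\qquad x\in\mathbb R.\tag{12}$$

To check it, note that the right-hand side is positive. The function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero, and its derivative $x^3/(9+9x+3x^2)$ has the sign of $x$. The function is therefore nonnegative.

Taking $x=\pm\eta X_i$ in Equation (12), and using $X_i^2\le G^2$, we get

$$P\,e^{\pm\eta X_i-\eta^2G^2/6}\le1\pm\eta PX_i+\tfrac13\eta^2PG^2\le e^{\pm\eta PX_i+\eta^2PG^2/3}.$$

By independence of $\omega_1,\dots,\omega_m$, this gives $\mathbb E\,e^{\pm m\eta Z_i-m\eta^2V/2}\le1$.

The map $u\mapsto\cosh\sqrt u=\sum_{\ell\ge0}u^\ell/(2\ell)!$ is convex on $[0,\infty)$, so $\cosh(m\eta Z)\le\sum_i\theta_i\cosh(m\eta Z_i)$. Averaging over the two signs, and over $i$ with weights $\theta_i$, we obtain

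$$\mathbb E\left[\cosh(m\eta Z)\,e^{-m\eta^2V/2}\right]\le1.$$

When $Z>\eta(1+V)/2$, the variable in brackets exceeds $\frac12e^{m\eta^2/2}$. Markov's inequality completes the proof. □
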